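# Certified Contraction Rate and Residual Error in Frequency-Selective Regulation under Almost Periodic Exosignals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, how much contraction rate a frequency-selective regulator must give up to gain accuracy. The plant is square, and its nonlinear dictionary obeys a global Jacobian bound whose weight dominates the output matrix. We assume that there are no imaginary zeros and that the stabilized plant and the zero dynamics satisfy small-gain conditions on the imaginary axis. Unstable zeros are allowed.

If the nonlinearity excites an unstable zero, the best rate given by the quadratic contraction certificate for an embedded frequency set $\Lambda$ is of order $1/\sum_{\lambda\in\Lambda}(1+\lambda^2)^{-1}$, however the frequencies are spaced. Otherwise the rate is bounded below uniformly in $\Lambda$. The least residual error at rate $\beta$, in the worst case over admissible dictionaries, is bounded by the defect of the best almost period of length $O(1/\beta)$. If an unstable zero is excited and a visibility condition on the exosystem state holds, a lower bound of the same form applies to every causal regulator with that rate and a given incremental gain. The designs can be obtained from a data-dependent semidefinite program when the data have full rank and the noise is small enough.

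## I. Introduction

A nonlinear plant driven by sinusoids generates integer combinations of their frequencies. A linear internal model removes finitely many of these from the regulation error, so accuracy is sought by adding oscillators. The enlarged loop must still converge at a useful speed.

For periodic exosignals, Astolfi, Praly and Marconi obtained arbitrarily small mean-square error under small disturbances [4]. For minimum-phase systems they later proved bounds that are uniform in the number of oscillators, and left the non-minimum-phase case open [5]. Giaccagli et al. gave a contraction-based design [6]. Bin, Astolfi and Marconi showed that finite-dimensional regulators cannot in general achieve exact regulation robustly [7].

In the data-driven setting, Hu et al. combined a harmonic internal model with a semidefinite program (SDP) that enforces contraction [2], [3]. They noted that the constant in their error bound changes with the number of oscillators. Li, Liu, Wang and Xie [1] extended the design to noisy data and almost periodic exosignals. Their energy bound is $\bar e^2/\underline\lambda^2$, where $\underline\lambda$ is the smallest magnitude of a non-embedded frequency of the error. When two exosystem frequencies are incommensurate, their integer combinations are dense, so nothing keeps $\underline\lambda$ away from zero. Embedding more of those combinations also crowds the oscillators together.

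This raises a question that these works do not address: *how fast can such a regulator contract, and how small can its residual be at a given rate?* We answer it for square plants with a global Jacobian bound, under the structural and small-gain conditions of Assumption 2. The contributions are as follows.

- If the nonlinearity excites an unstable zero, the best certified rate is comparable to $1/\sum_{\lambda\in\Lambda}(1+\lambda^2)^{-1}$, uniformly over finite symmetric sets $\Lambda\ni0$. Otherwise it is bounded below uniformly. No separation or Diophantine condition is needed.
- The residual is bounded through an almost period of the exosignal in place of a spectral gap. The bound holds for every regulator that is certified with a margin and embeds harmonics of that almost period along with the exosystem frequencies.
- With an excited unstable zero and a visibility condition, the resulting trade-off between rate and worst-case residual is optimal up to constants. The lower bound covers nonlinear, time-varying and infinite-dimensional regulators of given incremental gain.

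Several tools are classical. Internal models built from the harmonics of a period come from repetitive control [8]. Robust regulation for a fixed frequency set under norm-bounded uncertainty was studied in [9], and interpolation constraints at unstable zeros underlie [10], [11]. The reduction from dynamic to static state feedback follows the idea of [12], and the lower bound uses Assouad's sign-flipping argument [13].

Section II formulates the problem. Section III gives the design and the two main theorems. Section IV solves an example in closed form, and Section V concludes.

*Notation.* The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. We write $\mathrm{He}\,M=M+M^\top$, and $\|a\|_{\mathbb Z}$ for the distance from $a$ to the integers. For a signal $f$,
$$\|f\|_{\rm av}^2=\limsup_{T\to\infty}\frac1T\int_0^T|f(t)|^2dt .$$
The relation $\asymp$ means that a ratio stays between two positive constants. Unless stated otherwise, constants depend only on the matrices of the plant and exosystem, the weight $R$, and a fixed margin $\gamma$.

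## II. Preliminaries and Problem Formulation

### A. Almost Periodic Functions and Almost Periods

An almost periodic function $f$ has Fourier–Bohr coefficients $\hat f(\omega)=\lim_{T\to\infty}T^{-1}\int_0^Tf(t)\mathrm e^{-i\omega t}dt$. They satisfy Parseval's equation $\|f\|_{\rm av}^2=\sum_\omega|\hat f(\omega)|^2$ [14]. We put $D_hf=f(\cdot+h)-f$.

**Definition 1.** For frequencies $\sigma_1,\dots,\sigma_d>0$, let $\tau_0=2\pi/\sigma_d$. The *recurrence defect* at level $N\ge1$ is
$$\delta(N)=\min_{k\in\mathbb Z,\ 1\le k\le N}\ \max_{1\le j\le d}\|k\sigma_j/\sigma_d\|_{\mathbb Z}. \tag{1}$$

Thus $\delta(N)$ measures the best almost period $k\tau_0$ with $k\le N$. It is nonincreasing, and it vanishes for large $N$ exactly when all frequency ratios are rational. For $d\ge2$, Dirichlet's theorem gives $\delta(N)\le2N^{-1/(d-1)}$. The ratios are *badly approximable* when $\delta(N)\asymp N^{-1/(d-1)}$ [15].

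### B. Problem Formulation

We write the plant of [1] with its linear and nonlinear parts separated:
$$\dot x=Ax+Bu+Gw+Ev,\qquad e=Cx+Jw+Hv,\qquad w=Q(x),\qquad \dot v=Sv. \tag{2}$$
Here $x\in\mathbb R^n$, and the plant is square: $u,e\in\mathbb R^p$. Given a matrix $R$, let $\mathcal Q$ be the class of $C^1$ dictionaries with
$$\frac{\partial Q}{\partial x}^{\!\top}\frac{\partial Q}{\partial x}\preceq R^\top R\quad\text{on }\mathbb R^n .$$
This is the Jacobian bound of [1], taken globally. It implies $|Q(x)-Q(x')|\le|R(x-x')|$.

**Assumption 1.** The matrix $S$ is block diagonal. It consists of a possibly empty zero block followed by the blocks $\left[\begin{smallmatrix}0&\sigma_j\\-\sigma_j&0\end{smallmatrix}\right]$, $j=1,\dots,d$, with known $\sigma_j>0$.

Put $\Lambda_{\rm ex}=\{0,\pm\sigma_1,\dots,\pm\sigma_d\}$ and
$$\mathcal P(s)=\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix},\qquad Z(s)=\begin{bmatrix}Z_x(s)\\Z_u(s)\end{bmatrix}=\mathcal P(s)^{-1}\begin{bmatrix}G\\-J\end{bmatrix}. \tag{3}$$
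The matrix $Z$ maps $w$ to the state and input that keep $e=0$. It may be unstable and improper.

**Assumption 2.**

a) $C=C_0R$ for some matrix $C_0$.

b) There are $K_0,K_1$ such that $A+BK_0$ is Hurwitz and $X_0(s)=(sI-A-BK_0)^{-1}(G+BK_1)$ satisfies $\sup_\omega\|RX_0(i\omega)\|<1$.

c) $\det\mathcal P(i\omega)\ne0$ for all real $\omega$, and $\sup_\omega\|RZ_x(i\omega)\|<1$.

Condition a) holds whenever $R$ is nonsingular. Remark 1 shows that b) and c) are close to necessary. Let $\gamma_0<1$ be the larger of the two suprema, and put $\kappa=\|C_0\|+\|J\|$. By c), the linear regulator equations
$$\Pi S=A\Pi+B\Psi+E,\qquad 0=C\Pi+H$$
have a unique solution $(\Pi,\Psi)$.

The plant has an *excited unstable zero* if $Z$ has a pole in $\operatorname{Re}s>0$. Minimum-phase plants have none. An unstable zero $s_0$ is excited whenever some left null vector of $\mathcal P(s_0)$ does not annihilate $\mathrm{col}(G,-J)$.

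A *frequency set* is a finite set $\Lambda=-\Lambda\subset\mathbb R$ containing $0$. With $\xi=\mathrm{col}(x,z)$, the regulator of [1], [2] is
$$\dot z=\Phi z+\Gamma e,\qquad u=K_\xi\xi+K_ww, \tag{4}$$
where $(\Phi,\Gamma)$ is a real form of the equations $\dot z_\lambda=i\lambda z_\lambda+e$, $\lambda\in\Lambda$. In particular, $(\Phi,\Gamma)$ is controllable, and for $\lambda\in\Lambda$,
$$(i\lambda I-\Phi)\zeta=\Gamma\eta\ \Longrightarrow\ \eta=0. \tag{5}$$
Define
$$\mathcal A=\begin{bmatrix}A&0\\\Gamma C&\Phi\end{bmatrix},\quad\mathcal B=\begin{bmatrix}B\\0\end{bmatrix},\quad\mathcal G=\begin{bmatrix}G\\\Gamma J\end{bmatrix},\quad\mathcal R=\begin{bmatrix}R&0\end{bmatrix},$$
together with $A_K=\mathcal A+\mathcal BK_\xi$ and $G_K=\mathcal G+\mathcal BK_w$.

**Definition 2.** Let $\beta>0$ and $0<\gamma\le1$. The regulator (4) is *$(\beta,\gamma)$-certified* if some $P\succ0$ satisfies
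$$\mathrm{He}(A_KP)+2\beta P+G_KG_K^\top+\gamma^{-2}P\mathcal R^\top\mathcal RP\preceq0. \tag{6}$$

For $\gamma=1$ this is the contraction certificate behind [1], [2]. A smaller $\gamma$ adds a margin. Multiplying (6) by $P^{-1}$ on both sides and completing a square gives, for all complex $\xi$ and $w$,
$$2\operatorname{Re}\,\xi^*P^{-1}(A_K\xi+G_Kw)\le-2\beta\,\xi^*P^{-1}\xi+|w|^2-\gamma^{-2}|\mathcal R\xi|^2. \tag{7}$$
Hence, for every $Q\in\mathcal Q$, any two closed-loop solutions approach each other at least as fast as $\mathrm e^{-\beta t}$ in the metric $P^{-1}$. By [1, Lemma 4], whose proof uses only contraction, there is a unique bounded entire solution, and it is almost periodic. Denote its error by $e^*$.

**Problem 1.** Determine, up to constants, the following quantities.

i) The supremum $\beta^*(\Lambda)$ of the rates $\beta$ for which a $(\beta,1)$-certified regulator with frequency set $\Lambda$ exists.

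ii) The least worst-case residual
$$\mathcal E(\beta)=\inf\ \sup_{Q\in\mathcal Q,\ |v(0)|\le1}\|e^*\|_{\rm av},$$
where the infimum runs over all $(\beta,1)$-certified regulators with any frequency set $\Lambda\supseteq\Lambda_{\rm ex}$.

## III. Regulator Design and Analysis

### A. Data-Driven Certificate and Closed-Loop System

We first connect (6) with data. As in [1], let $U_-$, $\Xi_-$ and $\Xi_+$ collect samples of $u$, $\mathrm{col}(\xi,w)$ and $\dot\xi$, and let $M_-$ collect the known exosystem basis functions. Then
$$\Xi_+=\begin{bmatrix}\mathcal A&\mathcal G\end{bmatrix}\Xi_-+\mathcal BU_-+E_*M_-+D_-,\qquad D_-D_-^\top\preceq\Theta\Theta^\top,$$
with $E_*$ and $D_-$ unknown. For fixed $\beta$ and $\gamma$, consider the following SDP in $P\succ0$, $Y_1$, $Y_2$ and $\mu>0$:
$$\begin{gathered}\Xi_-\begin{bmatrix}Y_1&Y_2\end{bmatrix}=\mathrm{blkdiag}\{P,I\},\qquad M_-\begin{bmatrix}Y_1&Y_2\end{bmatrix}=0,\\[2pt]
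\begin{bmatrix}\mathrm{He}(\Xi_+Y_1)+2\beta P+\mu\Theta\Theta^\top&\Xi_+Y_2&\gamma^{-1}P\mathcal R^\top&Y_1^\top\\\star&-I&0&Y_2^\top\\\star&\star&-I&0\\\star&\star&\star&-\mu I\end{bmatrix}\preceq0.\end{gathered} \tag{8}$$
The program of [1] has $\gamma=1$ and $\alpha I$ in place of $2\beta P$. Each of its solutions solves (8) with $2\beta=\alpha\lambda_{\min}(P^{-1})$, which is the rate certified there.

**Lemma 1.**

i) Every solution of (8) gives a $(\beta,\gamma)$-certified regulator, with $K_\xi=U_-Y_1P^{-1}$ and $K_w=U_-Y_2$.

ii) Suppose that (6) has a strict solution and that $\mathrm{col}(U_-,\Xi_-,M_-)$ has full row rank. Then (8) is feasible whenever $\|\Theta\|$ is below a positive threshold, which depends on that solution and that matrix.

*Proof.* The equality constraints give $\Xi_+[Y_1\ Y_2]=[A_KP\ \ G_K]+D_-[Y_1\ Y_2]$. Put $\mathcal I=\mathrm{col}(I,0,0)$ and $\mathcal Y=[Y_1\ Y_2\ 0]$. A Schur complement turns the inequality in (8) into $\mathcal M+\mathcal N\preceq0$, where
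$$\mathcal M=\begin{bmatrix}\mathrm{He}(A_KP)+2\beta P&G_K&\gamma^{-1}P\mathcal R^\top\\\star&-I&0\\\star&\star&-I\end{bmatrix},$$
$$\mathcal N=\mathrm{He}(\mathcal ID_-\mathcal Y)+\mu\mathcal I\Theta\Theta^\top\mathcal I^\top+\mu^{-1}\mathcal Y^\top\mathcal Y\succeq0 .$$
Since $\mathcal M\preceq0$ is equivalent to (6), this proves i).

For ii), the rank condition provides $Y_1,Y_2$ that satisfy the equalities and reproduce the given gains, and then $\mathcal M\prec0$. If $\|\Theta\|\le\epsilon$ and $\mu=1/\epsilon$, then $\|\mathcal N\|\le\epsilon(1+\|\mathcal Y\|)^2$, so $\mathcal M+\mathcal N\preceq0$ for small $\epsilon$. ∎

Limitations on certified regulators therefore hold for every data set. Strictly certified regulators can be obtained from sufficiently good data.

Now cut the loop at $w=Q(x)$, and let $T_x,T_u,T_e$ be the transfer matrices from $w$ to $x,u,e$. Define
$$b_\Lambda(s)=\prod_{\lambda\in\Lambda}\frac{s-i\lambda}{s+2\beta-i\lambda},\qquad\Sigma(\Lambda)=\sum_{\lambda\in\Lambda}\frac1{1+\lambda^2}\ge1. \tag{9}$$
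Each factor of $b_\Lambda$ has modulus at most one on $\operatorname{Re}s\ge-\beta$, with equality on the boundary line and at infinity.

**Lemma 2.** Under Assumption 2a), a $(\beta,\gamma)$-certified regulator makes $T_x,T_u,T_e$ analytic in $\operatorname{Re}s>-\beta$. In that half-plane,
$$\|RT_x(s)\|\le\gamma,\qquad\|T_e(s)\|\le\kappa\,|b_\Lambda(s)|. \tag{10}$$

*Proof.* By (6), the eigenvalues of $A_K$ have real part at most $-\beta$. Substituting $\xi=(sI-A_K)^{-1}G_Kw$ in (7) gives
$$2(\operatorname{Re}s+\beta)\,\xi^*P^{-1}\xi\le|w|^2-\gamma^{-2}|\mathcal R\xi|^2,$$
which proves the first bound. Hence $T_e=C_0RT_x+J$ has norm at most $\kappa$. By (5), $T_e(i\lambda)=0$ for $\lambda\in\Lambda$. The maximum principle applied to $T_e/b_\Lambda$ gives the second bound. ∎

**Remark 1.** If any certified regulator exists, the upper left block of (6) yields Assumption 2b) by the bounded real lemma. If a certified regulator embeds $\omega$, the Hautus test gives $\det\mathcal P(i\omega)\ne0$. Then $T_e(i\omega)=0$ forces $T_x(i\omega)=Z_x(i\omega)$, so $\|RZ_x(i\omega)\|\le1$. Apart from strictness, Assumption 2c) is thus necessary for every frequency to be embeddable.

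### B. Regulator Design and Contraction Rate

The next lemma lets us design a closed-loop response first and recover the gains afterwards.

**Lemma 3.** Let Assumption 2 hold, and let $\beta>0$ be such that $A+BK_0+\beta I$ is Hurwitz. Let $X$ and $U$ be real rational matrices without poles in $\operatorname{Re}s\ge-\beta$, with $X$ strictly proper and $U$ proper. Suppose that
$$(sI-A)X-BU=G,\qquad CX(i\lambda)+J=0\ \ (\lambda\in\Lambda),\qquad\sup_{\operatorname{Re}s=-\beta}\|RX(s)\|<\gamma. \tag{11}$$
Then some regulator with frequency set $\Lambda$ satisfies (6) strictly.

*Proof.* Put $\mathcal X=\mathrm{col}\big(X,(sI-\Phi)^{-1}\Gamma(CX+J)\big)$. The second condition in (11) cancels the simple poles at $i\Lambda$. So $\mathcal X$ is strictly proper, has no poles in $\operatorname{Re}s\ge-\beta$, and satisfies $(sI-\mathcal A)\mathcal X=\mathcal BU+\mathcal G$.

Take a minimal realization of $\mathrm{col}(\mathcal X,U)$:
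$$\mathcal X=C_\xi(sI-F)^{-1}B_F,\qquad U=C_u(sI-F)^{-1}B_F+K_w .$$
Then $F+\beta I$ is Hurwitz. Comparing constant and strictly proper parts, and using controllability of $(F,B_F)$, gives
$$C_\xi B_F=\mathcal G+\mathcal BK_w=G_K,\qquad C_\xi F=\mathcal AC_\xi+\mathcal BC_u .$$
Choose $\gamma'<\gamma$ above the supremum in (11). The bounded real lemma [16] provides $\Omega\succ0$ with
$$\mathrm{He}((F+\beta I)\Omega)+B_FB_F^\top+\gamma'^{-2}\Omega C_\xi^\top\mathcal R^\top\mathcal RC_\xi\Omega\prec0 .$$
Multiply by $C_\xi$ on the left and $C_\xi^\top$ on the right. With $P_1=C_\xi\Omega C_\xi^\top\succeq0$ and $V_1=C_u\Omega C_\xi^\top$,
$$\mathrm{He}((\mathcal A+\beta I)P_1+\mathcal BV_1)+G_KG_K^\top+\gamma'^{-2}P_1\mathcal R^\top\mathcal RP_1\preceq0 .$$

Next, $(\mathcal A+\beta I,\mathcal B)$ is stabilizable. Suppose instead that $(\eta_x^*,\eta_z^*)$ is a left eigenvector of $\mathcal A$ with eigenvalue $s$, $\operatorname{Re}s\ge-\beta$, and $\eta_x^*B=0$. If $\eta_z=0$, then $s$ is an eigenvalue of $A+BK_0$, which is impossible. Otherwise $s\in i\Lambda$ and $\eta_z^*\Gamma\ne0$. Then $(\eta_x^*,-\eta_z^*\Gamma)\mathcal P(s)=0$ contradicts Assumption 2c).

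Hence there are $P_2\succ0$ and $V_2$ with $\mathrm{He}((\mathcal A+\beta I)P_2+\mathcal BV_2)\preceq-I$. For $t>0$, set $P=P_1+tP_2$ and $K_\xi=(V_1+tV_2)P^{-1}$. Young's inequality gives
$$\gamma^{-2}P\mathcal R^\top\mathcal RP\preceq\gamma'^{-2}P_1\mathcal R^\top\mathcal RP_1+O(t^2)I .$$
The left side of (6) is therefore at most $(-t+O(t^2))I$, which is negative definite for small $t$. ∎

We will blend the stable response $X_0$ with the error-zeroing response $Z_x$. The weight must cancel the unstable poles of $Z$ while keeping the blend almost convex.

**Lemma 4.** Fix $\epsilon>0$, an integer $\nu\ge1$, and a finite conjugation-symmetric set $\mathcal S\subset\{\operatorname{Re}s>0\}$. There is $c>0$, depending only on these, with the following property. For every frequency set $\Lambda$ and every $0<\beta\le c/\Sigma(\Lambda)$, there is a real rational function $\rho$ without poles in $\operatorname{Re}s\ge-\beta$ such that:

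i) $\rho(i\lambda)=0$ for $\lambda\in\Lambda$;

ii) $1-\rho$ vanishes to order at least $\nu$ at each point of $\mathcal S\cup\{\infty\}$;

iii) $|\rho|+|1-\rho|\le1+\epsilon$ on $\operatorname{Re}s\ge-\beta$.

If $\mathcal S$ is empty, such a function exists for every $\beta>0$.

*Proof.* The set $\mathcal O=\{\zeta:|\zeta|+|1-\zeta|<1+\epsilon\}$ is an open neighborhood of $[0,1]$. For $0<r<1$, let
$$f_r(\zeta)=\frac{\log(1-r\zeta)}{\log(1-r)},$$
so that $f_r(0)=0$ and $f_r(1)=1$. On the closed unit disc, $1-r\le|1-r\zeta|\le2$ and $|\arg(1-r\zeta)|\le\pi/2$. The values of $f_r$ there are thus within $(\log2+\pi/2)/|\log(1-r)|$ of $[0,1]$.

Take $r$ close to $1$, and let $f$ be a Taylor polynomial of $f_r$ of high degree, divided by its value at $1$. Put $\psi=1-(1-f)^\nu$. This real polynomial satisfies $\psi(0)=0$, and $(1-\zeta)^\nu$ divides $1-\psi$. Since $t\mapsto1-(1-t)^\nu$ preserves $[0,1]$, $\psi$ maps the closed unit disc into $\mathcal O$. By compactness it also maps a disc $|\zeta|\le1+\eta$ into $\mathcal O$, for some $\eta>0$.

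If $\mathcal S$ is empty, take $\rho=\psi(b_\Lambda)$. Otherwise let $c\le1$, so that $\beta\le1$. Pairing $\lambda$ with $-\lambda$ gives
$$\frac1{b_\Lambda(s)}=\Big(1+\frac{2\beta}s\Big)\prod_{\lambda\in\Lambda,\ \lambda>0}\Big(1+\frac{4\beta(s+\beta)}{s^2+\lambda^2}\Big). \tag{12}$$
For $s\in\mathcal S$ we have $|s^2+\lambda^2|\asymp1+\lambda^2$. Hence
$$|1/b_\Lambda(s)-1|\le\mathrm e^{c'\beta\Sigma(\Lambda)}-1\qquad(s\in\mathcal S),$$
with $c'$ depending only on $\mathcal S$.

Let $q$ be the unique strictly proper function with denominator $(s+2)^{|\mathcal S|}$ that equals $1/b_\Lambda-1$ on $\mathcal S$. It is real by uniqueness, and it depends linearly on the interpolated values. For small $c$ it therefore satisfies $|q|\le\eta$ on $\operatorname{Re}s\ge-1$. The function $b_\Lambda(1+q)$ vanishes on $i\Lambda$, equals $1$ on $\mathcal S\cup\{\infty\}$, and has modulus at most $1+\eta$ on $\operatorname{Re}s\ge-\beta$. Thus $\rho=\psi\circ\big(b_\Lambda\cdot(1+q)\big)$ satisfies i)–iii). ∎

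Both lower limits in this paper rest on the following fact.

**Lemma 5.** Let $s_0$ be a pole of $Z$ with $\operatorname{Re}s_0>0$. There are a real unit vector $w_0$, a closed disc $\mathbb D\subset\{\operatorname{Re}s>0\}$ centered at $s_0$, and $c_0>0$ with the following property. If vector functions $f,\eta$ and a scalar function $\phi$ are analytic near $\mathbb D$ and
$$\mathcal Pf=\mathrm{col}(G,-J)\,w_0\,\phi+\mathrm{col}(0,\eta), \tag{13}$$
then $\max_{\mathbb D}|\eta|\ge c_0|\phi(s_0)|$.

*Proof.* Choose a coordinate vector $w_0$ such that $Zw_0$ has a pole at $s_0$, of order $\nu_0\ge1$ and with leading coefficient $a_0\ne0$. Choose $\mathbb D$ to contain no other zero of $\det\mathcal P$. Multiply (13) by $(s-s_0)^{\nu_0-1}\mathcal P^{-1}$ and integrate over $\partial\mathbb D$:
$$\phi(s_0)a_0=-\frac1{2\pi i}\oint_{\partial\mathbb D}(s-s_0)^{\nu_0-1}\mathcal P(s)^{-1}\mathrm{col}(0,\eta(s))\,ds .$$
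The right side is bounded by a constant times $\max_{\mathbb D}|\eta|$. ∎

We can now solve Problem 1i).

**Theorem 1.** Consider the square plant (2) under Assumption 2, and fix $\gamma\in(\gamma_0,1]$. There are $c,\bar c>0$ such that the following hold for every frequency set $\Lambda$.

i) Inequality (6) has a strict solution with $\beta=c/\Sigma(\Lambda)$.

ii) If the plant has no excited unstable zero, (6) has a strict solution with $\beta=c$.

iii) If the plant has an excited unstable zero, then
$$\frac c{\Sigma(\Lambda)}\le\beta^*(\Lambda)\le\frac{\bar c}{\Sigma(\Lambda)} .$$

*Proof.* Choose $\gamma_1>\gamma_0$ and $\epsilon>0$ with $(1+\epsilon)\gamma_1<\gamma$. The matrices $RX_0$ and $RZ_x$ are proper and have no imaginary poles. So there is $\beta_0>0$ such that $A+BK_0+\beta_0I$ is Hurwitz and, in the strip $-\beta_0\le\operatorname{Re}s\le0$, $Z$ has no poles and $\|RX_0\|,\|RZ_x\|\le\gamma_1$.

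Let $\mathcal S$ be the set of poles of $Z$ in $\operatorname{Re}s>0$. Let $\nu\ge1$ exceed the order of every pole of $Z$, including a possible pole at infinity. For any $\beta\le\beta_0$ allowed by Lemma 4, define
$$\begin{bmatrix}X\\U\end{bmatrix}=\rho\begin{bmatrix}X_0\\K_0X_0+K_1\end{bmatrix}+(1-\rho)Z .$$
By Lemma 4ii), $(1-\rho)Z$ is strictly proper and has no poles in $\operatorname{Re}s\ge-\beta$. Both blended pairs satisfy the first equation in (11), so $(X,U)$ does too. Also $CX+J=\rho\,(CX_0+J)$ vanishes on $i\Lambda$. On $\operatorname{Re}s=-\beta$,
$$\|RX\|\le(|\rho|+|1-\rho|)\gamma_1\le(1+\epsilon)\gamma_1<\gamma .$$
Lemma 3 now gives i), ii) and the lower bound in iii).

For the upper bound, take any $(\beta,1)$-certified regulator. Equation (13) holds with $f=\mathrm{col}(T_x,T_u)w_0$, $\phi=1$ and $\eta=T_ew_0$. Lemmas 2 and 5 give
$$c_0\le\kappa\max_{\mathbb D}|b_\Lambda| .$$
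The factor with $\lambda=0$ shows that $|b_\Lambda(s)|\le|s|/(2\beta)$ on $\mathbb D$, so $\beta$ is bounded independently of $\Lambda$. Consequently there is $c'>0$ such that, on $\mathbb D$,
$$|b_\Lambda(s)|^2=\prod_{\lambda\in\Lambda}\Big(1-\frac{4\beta(\operatorname{Re}s+\beta)}{|s+2\beta-i\lambda|^2}\Big)\le\mathrm e^{-c'\beta\Sigma(\Lambda)}. \tag{14}$$
Hence $c'\beta\Sigma(\Lambda)\le2\log(\kappa/c_0)$. ∎

**Remark 2.** Let $\sigma_1,\dots,\sigma_d$ be rationally independent, and embed all combination frequencies up to order $m\ge1$:
$$\Lambda_m=\{k\cdot\sigma:k\in\mathbb Z^d,\ |k|_\infty\le m\}.$$
For each $(k_1,\dots,k_{d-1})$, the sum over $k_d$ in $\Sigma(\Lambda_m)$ is bounded by a constant. For a fixed positive fraction of these tuples, some admissible $k_d$ gives $|k\cdot\sigma|\le\sigma_d$. Hence $\Sigma(\Lambda_m)\asymp m^{d-1}$, and with an excited unstable zero,
$$\beta^*(\Lambda_m)\asymp m^{1-d}.$$
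Any number of harmonics of one frequency can be embedded at a fixed rate. With two independent frequencies the rate falls like $1/m$, however small the gaps in $\Lambda_m$ become.

### C. Residual Analysis

For accuracy we embed the harmonics of an almost period $\tau$. These need not belong to the spectrum of any closed-loop signal. For $\tau>0$ and an integer $m\ge1$, put
$$\Lambda_{\tau,m}=\Lambda_{\rm ex}\cup\{2\pi j/\tau:j\in\mathbb Z,\ |j|\le m\}.$$
Comparison with an integral gives, for every $m$,
$$\Sigma(\Lambda_{\tau,m})\le2d+1+\tau/2. \tag{15}$$

**Lemma 6.** Let Assumptions 1 and 2 hold. For every $(\beta,\gamma)$-certified regulator with $\gamma<1$ and $\Lambda\supseteq\Lambda_{\tau,m}$, and every $Q\in\mathcal Q$,
$$\|e^*\|_{\rm av}^2\le\frac{\kappa^2\|R\Pi\|^2}{(1-\gamma)^2}\left[\Big(\frac{\pi}{4\beta\tau}\Big)^2\|D_\tau v\|_{\rm av}^2+\Big(\frac\tau{2\pi m}\Big)^2\|\dot v\|_{\rm av}^2\right]. \tag{16}$$

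*Proof.* All signals in this proof are the steady-state ones. Their Fourier–Bohr coefficients satisfy the linear equations of the cut loop with $d/dt$ replaced by $i\omega$. These equations are uniquely solvable because $A_K$ is Hurwitz.

The contribution of $\hat v(\omega)$ can be nonzero only for $\omega\in\Lambda_{\rm ex}$. There its error component vanishes by (5). Since $\mathcal P(i\omega)$ is invertible and $S\hat v(\omega)=i\omega\hat v(\omega)$, its state component is $\Pi\hat v(\omega)$. Thus
$$\hat x(\omega)=T_x(i\omega)\hat w(\omega)+\Pi\hat v(\omega),\qquad\hat e(\omega)=T_e(i\omega)\hat w(\omega).$$

The Jacobian bound, Parseval's equation and (10) give, for every $h$,
$$\|D_hw\|_{\rm av}\le\|RD_hx\|_{\rm av}\le\gamma\|D_hw\|_{\rm av}+\|R\Pi\|\,\|D_hv\|_{\rm av}.$$
So $\|D_hw\|_{\rm av}\le M\|D_hv\|_{\rm av}$ with $M=\|R\Pi\|/(1-\gamma)$. Dividing by $h$ and applying Fatou's lemma as $h\to0$ yields
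$$\sum_\omega\omega^2|\hat w(\omega)|^2\le M^2\|\dot v\|_{\rm av}^2 .$$

If $|\omega|\le2\pi m/\tau$, choose $|j|\le m$ with $|\omega\tau-2\pi j|\le\pi$. Keeping one factor of $b_\Lambda$ in (10),
$$\|T_e(i\omega)\|\le\frac{\kappa\,|\omega-2\pi j/\tau|}{2\beta}\le\frac{\kappa\pi}{4\beta\tau}\,|\mathrm e^{i\omega\tau}-1| .$$
If $|\omega|>2\pi m/\tau$, then $\|T_e(i\omega)\|\le\kappa\le\kappa\tau|\omega|/(2\pi m)$. Summing $|\hat e(\omega)|^2$ over the two ranges gives (16). ∎

The converse will hold for a much larger class of regulators.

**Definition 3.** A *causal regulator* is any rule that generates $u$ from past and present values of $(x,w,e,v)$ and does not otherwise depend on $Q$. For $x(0)=0$ and each $v(0)$, we require the following.

- Every bounded continuous signal $w$, injected in place of $Q(x)$, produces a unique solution. This solution is causal in $w$, and $x$ and $u$ are bounded.
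- For every bounded $Q\in\mathcal Q$, the loop closed by $w=Q(x)$ has a solution on $[0,\infty)$.

The regulator has *rate $\beta$ and gain $\bar\kappa$* if any two injected signals $w,w'$, with the same $v$, give errors satisfying
$$\int_0^T\mathrm e^{2\beta t}|e-e'|^2dt\le\bar\kappa^2\int_0^T\mathrm e^{2\beta t}|w-w'|^2dt\qquad\text{for all }T\ge0. \tag{17}$$

By (7), a $(\beta,1)$-certified regulator with $z(0)=0$ has rate $\beta$ and gain $\kappa$. Inequality (17) also implies its unweighted version. Indeed, if $F(T)\ge0$ is its right side minus its left side, then the unweighted difference equals $\mathrm e^{-2\beta T}F(T)+2\beta\int_0^T\mathrm e^{-2\beta t}F(t)\,dt\ge0$.

A lower bound needs the exosignal to reach the dictionary, since (16) gives zero residual when $R\Pi=0$. Let $W(s)=[I\ 0]\,\mathcal P(s)^{-1}\mathrm{col}(0,I)$.

**Assumption 3 (visibility).** There is a matrix $L$ such that $LRW$ is proper and $LR\Pi\,\mathrm{col}(0,y)=y$ for all $y\in\mathbb R^{2d}$.

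If $\det CB\ne0$, then $W$ is proper. The assumption then says only that $R\Pi$ is injective on the oscillatory subspace of the exosystem.

**Lemma 7.** Let Assumptions 1–3 hold, and let the plant have an excited unstable zero. For each $\bar\kappa>0$ there are $c,\bar c>0$ with the following property. For every causal regulator with rate $\beta\in(0,1]$ and gain $\bar\kappa$, there are a bounded smooth $Q\in\mathcal Q$ and an exosignal with $|v(0)|\le1$ for which the closed-loop error satisfies
$$\|e\|_{\rm av}\ge c\,\delta(\bar c/\beta).$$

*Proof.* The unstable zero prevents the regulator from cancelling a pulse that it has not anticipated. We build a dictionary whose pulses recur only after the regulator has forgotten them.

Put $N=\bar c/\beta$, with $\bar c\ge1$ to be fixed. We may assume $\delta(N)>0$, so that $d\ge2$. A parameter $\epsilon>0$ is chosen at the end. All constants below are independent of $\beta$, $\epsilon$ and the regulator.

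*Step 1: a family of dictionaries.* Take $v=\mathrm{col}(0,y)$, with each planar block of $y(0)$ equal to $(d^{-1/2},0)$. Then $y(t)$ moves on a torus $\mathcal T\subset\mathbb R^{2d}$. Its angles in $\mathbb R^d/\mathbb Z^d$ are $(\alpha,1)t/\tau_0$, where $\alpha=(\sigma_1,\dots,\sigma_{d-1})/\sigma_d$.

Give the point $(\vartheta,0)+(\alpha,1)t/\tau_0$ the coordinates $(\vartheta,t)$, where $\vartheta\in\mathbb R^{d-1}/\mathbb Z^{d-1}$ and $0\le t<\tau_0$. With $t_k=k\tau_0$, the point $y(t_k+t)$ has coordinates $(k\alpha,t)$.

Let $h=1/\lceil1/\delta(N)\rceil$, so that $\delta(N)/2\le h\le\delta(N)$. Tile $\mathbb R^{d-1}/\mathbb Z^{d-1}$ by a grid of cubes with side $h$ and centers $\vartheta_j$. By (1),
$$k\alpha\text{ and }k'\alpha\text{ lie in one open cube},\ k\ne k'\quad\Longrightarrow\quad|k-k'|>N. \tag{18}$$

Call $k\ge0$ *good* if $|k\alpha-\vartheta_j|_\infty\le h/4$ for some $j$. Every $k$ is good for at least one of the $2^{d-1}$ grids obtained by shifting some coordinates by $h/2$. Fix a grid for which the good indices have upper density at least $2^{1-d}$.

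Take $s_0,w_0,\mathbb D,c_0$ from Lemma 5. Fix a real $\varphi\in C_c^\infty(0,\tau_0)$ of unit $L^2$ norm whose Laplace transform $\tilde\varphi$ satisfies $\tilde\varphi(s_0)\ne0$. Fix $\chi\in C_c^\infty((-\frac12,\frac12)^{d-1})$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]^{d-1}$. For each choice $\varsigma$ of one sign per cube, define on $\mathcal T$
$$g_\varsigma(\vartheta,t)=\epsilon h\sum_j\varsigma_j\,\chi\Big(\frac{\vartheta-\vartheta_j}h\Big)\varphi(t)\,w_0 .$$
Extend $g_\varsigma$ smoothly to $\mathbb R^{2d}$ by radial projection in each plane, multiplied by a fixed cutoff equal to one on $\mathcal T$. For some constant $M_1$,
$$|g_\varsigma|\le M_1\epsilon h,\qquad\|\partial g_\varsigma/\partial y\|\le M_1\epsilon .$$
Hence $Q_\varsigma(x)=g_\varsigma(LRx)$ belongs to $\mathcal Q$ when $M_1\epsilon\|L\|\le1$. Let $e_\varsigma$ be the error produced by injecting $w_\varsigma(t)=g_\varsigma(y(t))$.

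*Step 2: one pulse cannot be cancelled.* Let two injected signals satisfy $w'-w=a\varphi(\cdot-t_k)w_0$ with $a\in\mathbb R$. The differences of the responses are bounded and vanish up to time $t_k$. Their Laplace transforms, with time origin $t_k$, satisfy (13) with $\phi=a\tilde\varphi$ and with $\eta$ the transform of $e'-e$.

Let $\mu_0=\min_{\mathbb D}\operatorname{Re}s>0$ and $I_k=[t_k,t_{k+\ell}]$. Split the Laplace integral at $t_{k+\ell}$. Lemma 5, the Cauchy–Schwarz inequality and the unweighted gain bound give
$$c_0|a|\,|\tilde\varphi(s_0)|\le(2\mu_0)^{-1/2}\Big(\|e'-e\|_{L^2(I_k)}+\mathrm e^{-\mu_0\ell\tau_0}\bar\kappa|a|\Big).$$
Fixing a large integer $\ell$, we obtain $c_1>0$ with
$$\|e'-e\|_{L^2(I_k)}\ge2c_1|a|. \tag{19}$$

*Step 3: earlier visits are forgotten.* Fix a good $k$, and let $j$ index its cube. Let $\varsigma'$ be $\varsigma$ with the $j$th sign reversed. Let $w'$ be $w_\varsigma$ with only the pulse on $[t_k,t_{k+1}]$ reversed, and let $e'$ be its error. By (19),
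$$\|e'-e_\varsigma\|_{L^2(I_k)}\ge4c_1\epsilon h .$$

The signal $w'-w_{\varsigma'}$ consists of pulses of $L^2$ norm at most $2\epsilon h$, one at each other visit to the open cube $j$. Take $\bar c\ge\ell$. By (18), later visits start after $I_k$, and the $r$th earlier visit ends before $t_k-(rN-1)\tau_0$. Inequality (17) with $T=t_{k+\ell}$ therefore gives
$$\|e'-e_{\varsigma'}\|_{L^2(I_k)}^2\le4\bar\kappa^2\epsilon^2h^2\sum_{r\ge1}\mathrm e^{-2\beta(rN-1)\tau_0}\le\frac{4\bar\kappa^2\epsilon^2h^2\,\mathrm e^{2\tau_0}}{\mathrm e^{2\bar c\tau_0}-1}.$$
Fix $\bar c$ so large that this is at most $(2c_1\epsilon h)^2$. Then $\|e_\varsigma-e_{\varsigma'}\|_{L^2(I_k)}\ge2c_1\epsilon h$.

Pairing $\varsigma$ with $\varsigma'$ shows that the mean of $\|e_\varsigma\|_{L^2(I_k)}^2$ over all sign choices is at least $(c_1\epsilon h)^2$. Now sum over good $k$. Almost every time lies in at most $\ell$ of the intervals $I_k$, and there are finitely many sign choices. Hence some $\varsigma$ satisfies
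$$\|e_\varsigma\|_{\rm av}\ge c_2\epsilon h,\qquad c_2^2=\frac{2^{1-d}c_1^2}{\ell\tau_0}. \tag{20}$$

*Step 4: closing the loop.* Let $(x,u,w,e)$ be a closed-loop solution with this $Q_\varsigma$. The signal $w$ is bounded and continuous, so the solution coincides with the response to injecting $w$. In particular it is bounded.

Put $\tilde x=x-\Pi v$ and $\tilde u=u-\Psi v$. Then $\dot{\tilde x}=A\tilde x+B\tilde u+Gw$ and $e=C\tilde x+Jw$. From $\mathcal P^{-1}\mathcal P=I$,
$$[I\ 0]\,\mathcal P^{-1}=\big[(I-WC)(sI-A)^{-1}\quad W\big].$$
So $LR\,[I\ 0]\,\mathcal P^{-1}$ is proper by Assumption 3. It is bounded on the imaginary axis by Assumption 2c).

Let $\theta_T$ be the piecewise linear cutoff equal to $1$ on $[1,T]$ and $0$ outside $[0,T+1]$. Then
$$\mathcal P\Big(\frac d{dt}\Big)\begin{bmatrix}\theta_T\tilde x\\\theta_T\tilde u\end{bmatrix}=\begin{bmatrix}\theta_TGw+\dot\theta_T\tilde x\\\theta_T(e-Jw)\end{bmatrix},$$
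and $\dot\theta_T\tilde x$ is bounded in $L^2$ uniformly in $T$. Apply Plancherel's theorem, divide by $\sqrt T$ and let $T\to\infty$. For some constant $M_2$,
$$\|LR\tilde x\|_{\rm av}\le M_2\big(\|w\|_{\rm av}+\|e\|_{\rm av}\big).$$

Since $y=LR\Pi v$, we have $|w-w_\varsigma|\le M_1\epsilon|LR\tilde x|$. The unweighted gain bound and (20) give
$$c_2\epsilon h\le\|e\|_{\rm av}+\bar\kappa M_1M_2\,\epsilon\,\big(M_1\epsilon h+\|e\|_{\rm av}\big).$$
Fix $\epsilon$ with $M_1\epsilon\|L\|\le1$, $\bar\kappa M_1M_2\epsilon\le1$ and $\bar\kappa M_1^2M_2\epsilon\le c_2/2$. Then $\|e\|_{\rm av}\ge c_2\epsilon h/4\ge c_2\epsilon\,\delta(N)/8$. ∎

Theorem 1 and Lemmas 6 and 7 together solve Problem 1ii).

**Theorem 2.** Consider the square plant (2) under Assumptions 1 and 2. There are $c,\bar c>0$ such that the following hold for $0<\beta\le c$.

i) $\mathcal E(\beta)\le\bar c\,\delta(c/\beta)$.

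ii) If the plant has no excited unstable zero, then $\mathcal E(\beta)=0$.

iii) If the plant has an excited unstable zero and Assumption 3 holds, then
$$c\,\delta(\bar c/\beta)\le\mathcal E(\beta)\le\bar c\,\delta(c/\beta).$$

*Proof.* Fix $\gamma\in(\gamma_0,1)$. By Theorem 1i) and (15), there is $c_3>0$ such that $\Lambda_{\tau,m}$ admits a $(c_3/\tau,\gamma)$-certified regulator for all $\tau\ge\tau_0$ and all $m$.

Take $c\le c_3/\tau_0$ and $N=c/\beta$. Let $k$ attain the minimum in (1), and put $\tau=k\tau_0$. Then $c_3/\tau\ge\beta$, so these regulators are also $(\beta,1)$-certified. Over time $\tau$, each oscillatory block of $v$ rotates by at most $2\pi\delta(N)$ modulo $2\pi$. Hence $\|D_\tau v\|_{\rm av}\le2\pi\delta(N)$ when $|v(0)|\le1$. Apply (16) with the rate $c_3/\tau$ and let $m\to\infty$ to obtain i).

In case ii), Theorem 1ii) gives one rate valid for all $\Lambda_{\tau,m}$. Since $\|D_\tau v\|_{\rm av}\le2$, the right side of (16) tends to zero as $m\to\infty$ and then $\tau\to\infty$.

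The lower bound in iii) is Lemma 7 with $\bar\kappa=\kappa$, because $\|e\|_{\rm av}=\|e^*\|_{\rm av}$ for a certified regulator. The constants can be taken common to all three statements because $\delta$ is nonincreasing. ∎

**Remark 3.** Under the hypotheses of Theorem 2iii), the properties of $\delta$ give three consequences.

- Arbitrarily small worst-case residuals are attainable at a fixed certified rate if and only if the exosystem is periodic.
- For $d\ge2$, one always has $\mathcal E(\beta)=O(\beta^{1/(d-1)})$.
- For $d\ge2$, $\mathcal E(\beta)\asymp\beta^{1/(d-1)}$ as $\beta\to0$ if and only if the frequency ratios are badly approximable.

Near-commensurate frequencies therefore help, and ratios such as the golden mean are the hardest. The lower bound is a worst case over $\mathcal Q$, the class protected by the certificate. A design tailored to one known dictionary may do better.

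**Remark 4.** The rate limit in Theorem 1iii) does not come from the linear gain or the constant metric. Suppose that a causal regulator with rate $\beta\le1$ and gain $\bar\kappa$ contains the internal model in (4), and that the effect of the pulse $\varphi w_0$ on $z$ tends to zero. Then the Laplace transform $\eta$ of its effect on $e$ vanishes on $i\Lambda$. By (17), $\eta$ has norm at most $\bar\kappa\mathrm e^{\tau_0}$ in the Hardy space $H^2(\operatorname{Re}s>-\beta)$. Division by $b_\Lambda$ preserves this norm, so $|\eta|=O(|b_\Lambda|)$ on $\mathbb D$. Lemma 5 and (14) again bound $\beta\Sigma(\Lambda)$ by a constant, which now depends on $\bar\kappa$.

**Remark 5.** The results compare with the closest earlier work as follows.

i) *Residual bounds.* The bounds in [1], [2] contain a bound on $\dot e^*$ that changes with the regulator, and [1] also needs a spectral gap. Estimate (16) needs neither.

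ii) *Unstable zeros.* The uniform estimates in [5] concern periodic minimum-phase systems. Within the class (2), Theorem 2i) gives arbitrarily small error under periodic exosignals, with global contraction at a fixed rate, even when there are unstable zeros.

iii) *Fundamental limits.* The constraints in [10], [11] concern linear loops, and the obstruction in [7] is qualitative. Here the limits are quantitative, extend to nonlinear regulators, and are attained up to constants.

## IV. Example

Let $v\in\mathbb R^{2d}$ have no constant component, let $0<g<1$, and consider
$$\dot x_1=u,\qquad\dot x_2=x_1+x_2+g\,Q(x_1,x_3),\qquad\dot x_3=-x_3+v,\qquad e=x_1,$$
with $Rx=\mathrm{col}(x_1,x_3)$. Here $\kappa=1$, $CB=1$ and $\det\mathcal P(s)=\pm(s-1)(s+1)^{2d}$.

The only nonzero entry of $Z$ is $g/(s-1)$, in the $x_2$ position. So $RZ_x=0$, and the zero at $s=1$ is excited. For $k>1$, the feedback
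$$u=-(1+k)(x_1+x_2+gw)-\big(x_1+(1+k)x_2\big)$$
gives closed-loop eigenvalues $-1$ and $-k$, and the response $-g(1+k)/(s+k)$ from $w$ to $x_1$. Assumption 2 therefore holds for large $k$. Assumption 3 holds because the $x_3$ block of $\Pi$ is $(I+S)^{-1}$.

The optimal rate can be found exactly. Analyticity of $T_x$ at $s=1$ forces $T_e(1)=-g$, so (10) requires $g\le b_\Lambda(1)$. The $x_3$ dynamics require $\beta\le1$. Conversely, if $\beta<1$ and $g<b_\Lambda(1)$, then Lemma 3 applies for large $k$ to
$$X_1=-g\,\frac{b_\Lambda(s)}{b_\Lambda(1)}\,\frac{1+k}{s+k},\qquad X_2=\frac{X_1+g}{s-1},\qquad X_3=0,\qquad U=sX_1 .$$
By (12), $\beta^*(\Lambda)$ is the smaller of $1$ and the positive root of
$$(1+2\beta)\prod_{\lambda\in\Lambda,\ \lambda>0}\Big(1+\frac{4\beta(1+\beta)}{1+\lambda^2}\Big)=\frac1g .$$
Taking logarithms shows that $\beta^*(\Lambda)\,\Sigma(\Lambda)\to\frac12\log(1/g)$ as $\Sigma(\Lambda)\to\infty$.

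For $\sigma=((1+\sqrt5)/2,\,1)$, Theorem 2 gives $\mathcal E(\beta)\asymp\beta$. For the pair $\sigma=(\pi/5,\,1)$ used in the numerical study of [1], the recurrence defect is very uneven. It is about $8.9\times10^{-3}$ for $35\le N<113$ and drops to about $6.0\times10^{-6}$ at $N=113$, because $\pi\approx355/113$. Thus $\tau=226\pi$ is an unusually good almost period on which to build the internal model.

## V. Conclusion

For square plants satisfying a global Jacobian bound and Assumption 2, the cost of frequency-selective regulation is decided by whether the nonlinearity excites an unstable zero. If it does not, arbitrarily small residuals are attainable at a fixed rate. If it does, the best certified rate is of order $1/\Sigma(\Lambda)$. Under the visibility condition, the least worst-case residual at rate $\beta$ is then governed by the best almost period on the time scale $1/\beta$.

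The analysis does not cover plants with more inputs than errors or certificates on a bounded operating set, so it does not apply directly to the quadrotor of [1]. The noise threshold in Lemma 1 depends on the frequency set, and its optimal scaling is not determined here. The corresponding trade-off for dictionaries with bounded higher derivatives also remains open.
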